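\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\proofof}[1]{\par\vspace{.1in}\noindent{\bf Proof of #1.}\ }

\begin{document}
\title{Minimum rank factor analysis with random data:\\
The Ledermann bound is asymptotically attained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
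We ask how far the rank of a $p\times p$ covariance matrix can be lowered by subtracting a nonnegative diagonal matrix, when the remainder has to stay positive semidefinite. Ledermann's parameter count of 1937 suggests a reduction by about $\sqrt{2p}$. Almost surely no larger reduction is possible, but on an open set of matrices the rank can be lowered only by one. We determine which behavior is typical. For a sample covariance matrix of $n\ge(1+\varepsilon)p$ observations from a Gaussian model with $o(\sqrt p)$ factors, the largest reduction is $(1+o(1))\sqrt{2p}$ with high probability. The proof uses the directions in which the \emph{well-posedness condition} of matrix completion fails. We show that, at a minimizer of a penalized misfit, these directions would give a second order descent unless the fit is exact. We also show that a condition on $n$ is needed: for a uniformly distributed correlation matrix the largest reduction is $O(\log p)$.
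\end{abstract}

\section{Introduction}

Factor analysis writes a $p\times p$ covariance matrix $S$ as a positive semidefinite matrix of low rank plus a nonnegative diagonal matrix of unique variances. In system identification the same decomposition is called the Frisch scheme (see the survey \cite{NGTB}). The least possible rank $r^*(S)$ is the number of factors needed for an exact fit. Ledermann \cite{Led} compared the numbers of equations and unknowns and arrived at the value
\begin{equation}\label{led}
\phi(p):=\frac{2p+1-\sqrt{8p+1}}{2}=p-\sqrt{2p}+O(1).
\end{equation}
This count ignores the requirements that the solution be real and that both summands be positive semidefinite. Guttman \cite{Gut} asked to what extent the rank can really be reduced, and gave examples with $r^*(S)=p-1$.

Existing results describe the two extremes. Shapiro \cite{Sh82} proved that $r^*(S)\ge\phi(p)$ for almost every $S$. Reiers{\o}l's theorem says that $r^*(S)=p-1$ exactly when all entries of $S^{-1}$ can be made positive by changing signs of variables (see \cite{BdL,NGTB}). These matrices form an open set, so no upper bound better than $p-1$ holds almost everywhere, and Guttman's question becomes one about probabilities. Results on identifiability \cite{BtB,SKPD} and on convex recovery \cite{SCPW} assume that a decomposition of low rank exists. Work on typical ranks \cite{BBL} asks which ranks have positive probability, and computing $r^*(S)$ is NP-hard \cite{TVZ}. We know of no earlier theorem that gives even the order of magnitude of $p-r^*(S)$ for a sample covariance matrix.

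In this paper we answer two questions: (i) how large is the reduction $p-r^*(S)$ for a typical sample covariance matrix, and (ii) how much does the sign constraint on the unique variances matter? With at least $(1+\varepsilon)p$ observations, Ledermann's count is right to first order, including the constant $\sqrt2$. With $p+1$ observations it remains right if negative unique variances are allowed, and is wrong in order of magnitude if they are not.

Our starting point is the geometric treatment of matrix completion by Shapiro, Xie and Zhang \cite{SXZ}. They call a solution well-posed if the space of unobserved entries meets the tangent space of the fixed rank manifold only at zero. They express this as linear independence of Kronecker products built from the null spaces, and observe that it must fail above the generic rank bound. For identification this failure is a defect. We use it to construct solutions. It supplies a large space of directions that leave the misfit unchanged to first order. By the Kronecker description this space depends on only $O(p^{3/2})$ parameters, which is too few for it to adapt to the roughly $p^2/2$ random entries of $S$.

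Several other ideas are borrowed. Descent along negative curvature, with a large deviation bound strong enough to hold at all points at once, is due to Subag \cite{Sub}. Montanari and Subag \cite{MS1,MS2} applied it to systems of independent Gaussian equations, and theirs is the closest method to ours. Our equations are strongly dependent and come with a semidefinite constraint. Freezing the coordinates that reach the boundary of a cube is as in Lovett and Meka \cite{LM}, and Proposition \ref{pr-edge} is a form of the no-gaps delocalization of Rudelson and Vershynin \cite{RV}.

Section \ref{sec-setup} gives the definitions and the sampling model, and Section \ref{sec-main} states the main results. The construction is described in Section \ref{sec-descent}, and Section \ref{sec-concl} concludes. The proofs are collected in the Appendix.

We write $\mathbb S^p$ and $\mathbb D^p$ for the symmetric and the diagonal $p\times p$ matrices, and $|v|$ for the Euclidean norm. The operator, Frobenius, entrywise maximum and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{(a)}$. Further, $\langle A,B\rangle=\tr(A^\top B)$, the entrywise product is $A\circ B$, and $A^\circ$ is $A$ with its diagonal set to zero. The symbol $\avg$ denotes an average over the index $i$. An event holds \emph{with high probability} if its probability tends to one as $p\to\infty$, and \emph{with overwhelming probability} if its complement has probability $O(p^{-b})$ for every $b$.

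\section{Factor analysis and problem set-up}\label{sec-setup}

\subsection{Definitions}

Let $\cM_r\subset\mathbb S^p$ be the manifold of matrices of rank $r$, and put $c=p-r$. Let $L\in\cM_r$, and let the columns of $E\in\R^{p\times c}$ be a basis of the null space of $L$. The tangent space to $\cM_r$ at $L$ is $\{T\in\mathbb S^p:E^\top TE=0\}$.

\begin{definition}[Ill-posed directions]
A vector $\xi\in\R^p$ is an \emph{ill-posed direction} at $L$ if $\diag(\xi)$ is tangent to $\cM_r$ at $L$. In terms of the rows $e_i$ of $E$, this means that $\sum_i\xi_i\,e_i\otimes e_i=0$.
\end{definition}

The well-posedness condition of \cite{SXZ}, for a symmetric matrix with unobserved diagonal, says that zero is the only such direction. In all cases the ill-posed directions form a space of dimension at least $p-c(c+1)/2$. This number vanishes at $r=\phi(p)$.

\subsection{Minimum Rank Factor Analysis (MRFA)}

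For a positive definite $S\in\mathbb S^p$ the MRFA problem is
\begin{equation}\label{mrfa}
r^*(S):=\min\{\rank(S-\Psi):\Psi\in\mathbb D^p,\ 0\preceq\Psi\preceq S\}.
\end{equation}
We denote by $r^\flat(S)$ the minimum without the constraint $\Psi\succeq0$, so that negative unique variances (Heywood cases) are allowed. The result of \cite{Sh82} is that, for Lebesgue almost every $S$,
\begin{equation}\label{lower}
r^*(S)\ge r^\flat(S)\ge\phi(p).
\end{equation}

\subsection{Sampling model}

We observe the $n\times p$ matrix $\mathcal X$ and form its sample covariance matrix:
\begin{equation}\label{model}
\mathcal X=\mathcal F\Lambda^\top+\cZ\Psi_0^{1/2},\qquad S=n^{-1}\mathcal X^\top\mathcal X.
\end{equation}
Here $\cZ$ has independent standard normal entries, $\Psi_0\in\mathbb D^p$ is positive definite, the loadings $\Lambda\in\R^{p\times r_0}$ are arbitrary, and the scores $\mathcal F\in\R^{n\times r_0}$ are independent of $\cZ$. All of these, as well as $n$ and $r_0$, may depend on $p$.

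\section{Main theoretical results}\label{sec-main}

\subsection{Rank reducibility of sample covariance matrices}

\begin{theorem}[Asymptotic attainment of the Ledermann bound]\label{th-main}
Fix $\varepsilon>0$. In model \eqref{model} suppose that $n\ge(1+\varepsilon)p$ and $r_0=o(\sqrt p)$. Then
\[
\frac{p-r^*(S)}{\sqrt{2p}}\longrightarrow1\quad\text{in probability.}
\]
Moreover, there is $\psi>0$, depending only on $\varepsilon$, with the following property. For each fixed $\alpha\in(0,1)$, with high probability some $\Psi\in\mathbb D^p$ satisfies $\psi\Psi_0\preceq\Psi\preceq S$ and $\rank(S-\Psi)\le p-\alpha\sqrt{2p}$.
\end{theorem}

\begin{remark}{\rm
There is no upper limit on $n$. As $n$ grows, $S$ can be arbitrarily close to a matrix that needs only $r_0$ factors. It is stressed in \cite{SXZ} that a minimum rank below the generic bound is destroyed by small perturbations. Theorem \ref{th-main} locates the rank after a perturbation by sampling error: it is $\phi(p)+o(\sqrt p)$.}
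\end{remark}

\subsection{Few observations and the sign constraint}

\begin{theorem}[Role of the sign constraint]\label{th-few}
In model \eqref{model} suppose that $r_0=0$ and $n\ge p$. Then: {\rm (i)} with high probability $p-r^*(S)\le C(n-p+\log p)$, where $C$ is an absolute constant; {\rm (ii)} $(p-r^\flat(S))/\sqrt{2p}\to1$ in probability.
\end{theorem}

\begin{example}[Uniformly distributed correlation matrices]{\rm
For $r_0=0$ the correlation matrix of $S$ has density proportional to the power $(n-p-1)/2$ of its determinant \cite[Section 5.1]{Mui}. It is therefore uniform when $n=p+1$. Both minimum ranks are invariant under rescaling of the variables. Hence all correlation matrices, except for a set of vanishing relative volume, have $r^*\ge p-O(\log p)$ and $r^\flat=p-(1+o(1))\sqrt{2p}$. For these matrices, every solution near the Ledermann bound is a Heywood case.}
\end{example}

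\section{Descent along ill-posed directions}\label{sec-descent}

In this section $S=n^{-1}\cZ^\top\cZ$ with $n\ge(1+\varepsilon)p$. Fix $\gamma\in(0,1/10)$ and put
\[
c:=\big\lfloor\sqrt{2(1-5\gamma)p}\big\rfloor,\qquad N:=p-c,\qquad
\theta:=\sqrt{N/n}\le\theta_0:=(1+\varepsilon)^{-1/2}.
\]

\subsection{Reduction to a $c\times c$ system}

Split $\cZ=[\,G\ \ Z\,]$, where $G$ has $c$ columns, and write
\[
S=I+\theta\begin{bmatrix}A&H^\top\\H&W\end{bmatrix},\qquad
A=\frac{G^\top G-nI}{\sqrt{nN}},\quad H=\frac{Z^\top G}{\sqrt{nN}},\quad
W=\frac{Z^\top Z-nI}{\sqrt{nN}}.
\]
For $D\in\mathbb D^N$ with $W+D\succ0$ define
\begin{equation}\label{defs}
R:=(W+D)^{-1},\qquad K:=RH,\qquad M:=H^\top RH-A.
\end{equation}
The matrix
\[
L:=\theta\begin{bmatrix}H^\top RH&H^\top\\H&W+D\end{bmatrix}
\]
is positive semidefinite of rank $N$, and its null space is spanned by the columns of $[\,I\ \ {-K^\top}]^\top$. If $M=\mu I$ for some scalar $\mu$, then
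\begin{equation}\label{fit}
S=L+\Psi,\qquad\Psi=I-\theta\diag(\mu I,D).
\end{equation}
So we want to make $M$ a multiple of the identity. The derivative of $M$ in a direction $\Xi=\diag(\xi)$ is $-K^\top\Xi K$. It vanishes exactly when $(0,\xi)$ is an ill-posed direction at $L$.

\subsection{Delocalization near the spectral edge}

The least eigenvalue of $W$ is close to $\theta-2$, and we keep $D$ close to $(2-\theta)I$. Since $D$ will depend on the data, $W+D$ may have a few very small eigenvalues. Given $\lambda_0>0$, let the columns of $V$ be an orthonormal basis of the eigenvectors of $W+D$ with eigenvalues below $\lambda_0$, and put
\begin{equation}\label{split}
R_v:=VV^\top R,\qquad R_b:=R-R_v,\qquad K_b:=R_bH,\qquad U:=[\,K_b\ \ V\,].
\end{equation}

\begin{proposition}[Uniform delocalization]\label{pr-edge}
Let $\kappa_0:=\gamma^2/40$. There are $\lambda_1>0$ and $0<\delta\le(1-\theta_0)^2/10$, depending only on $\varepsilon$ and $\gamma$, such that the following holds with high probability. For all $\lambda_0\in(0,\lambda_1]$ and all $D\in\mathbb D^N$ with $\|D-(2-\theta)I\|\le4\delta$ and $W+D\succ0$, we have $K_b^\top K_b\succeq I$, and
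\begin{equation}\label{nogap}
\sum_{i\in\mathcal I}|w_i|\ge\kappa_0\sqrt N\,|w|
\end{equation}
for every $w$ in the range of $U$ and every index set $\mathcal I$ with $|\mathcal I|\ge\gamma N$.
\end{proposition}

\subsection{Parametrization of the diagonal}

Fix this $\delta$, and put $s:=(1+\gamma\delta^2)^{-1/2}$ and $\tau:=s/(1-\theta s)$. Then $s=\tau/(1+\theta\tau)$ and $s\le\tau\le(1-\theta_0)^{-1}$. For a constant $\sigma\in(0,1-s^2]$ let
\[
q(x):=s^2\avg x_i^2,\qquad
\cC_\sigma:=\{x\in[1-\delta,1+\delta]^N:\avg x_i=1,\ q(x)\le1-\sigma\}.
\]
On this set $q(x)\ge s^2\ge0.99$. To $x\in\cC_\sigma$ we attach
\begin{equation}\label{param}
g_i:=\tau x_i,\qquad\Gamma:=\diag(g),\qquad D=D(x):=sI+\Gamma^{-1}.
\end{equation}
The diagonal entries satisfy $D_i-(2-\theta)=(s+s^{-1}-2)+(s^{-1}-\theta)(x_i^{-1}-1)$, and hence
\begin{equation}\label{box}
|D_i-(2-\theta)|\le4\delta,\qquad1-\theta D_i\ge(1-\theta_0)^2/2.
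\end{equation}
Formula \eqref{param} inverts the Marchenko--Pastur equation \cite{MP}, so that $R$ fluctuates around $\Gamma$. The number $1-q(x)$ measures the distance from the spectral edge.

\begin{proposition}[Estimates at a fixed point]\label{pr-fixed}
There are $\eta,C>0$, depending only on $\varepsilon,\gamma,\sigma$, with the following property. Fix $x\in\cC_\sigma$ and $Y\in\mathbb S^c$ with $\tr Y=0$ and $\|Y\|_F=1$. With overwhelming probability, uniformly in $x$ and $Y$:
\begin{itemize}
\item[\rm(i)] $\|\cZ\|\le3\sqrt n$, $\|W\|\le4$, $\|H\|\le2$ and $W+D\succeq\eta I$;
\item[\rm(ii)] $\|R-\Gamma\|_{\max}\le N^{-0.49}$;
\item[\rm(iii)] $\|M-sI\|\le CN^{-1/4}$ and $K^\top K\succeq\frac{1}{2(1-q(x))}I$;
\item[\rm(iv)] $\|KYK^\top\|_{\max}\le N^{-0.9}$.
\end{itemize}
Moreover, with $\cO:=\{\|W\|\le4,\ W+D\succeq\eta I\}$, for large $N$ and all $i\ne j$,
\begin{equation}\label{corr}
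\E[\mathbf 1_\cO R_{ij}W_{ij}]\le-1/(2N).
\end{equation}
\end{proposition}

\subsection{Negative curvature}

Let $k:=\lfloor2\sqrt N\rfloor$. Denote by $\cP$ the set of orthogonal projectors onto the spaces
\begin{equation}\label{space}
\{\xi\in\R^N:U^\top\diag(\xi)U=0,\ \ w_1^\top\xi=w_2^\top\xi=0,\ \ \xi_i=0\text{ for }i\in J\},
\end{equation}
where now $U\in\R^{N\times k}$, $w_1,w_2\in\R^N$ and $J\subset\{1,\dots,N\}$ are arbitrary. These are spaces of ill-posed directions with some side conditions. The next result holds for all of them at once, so it applies to a space chosen after seeing the data.

\begin{proposition}[Uniform negative curvature]\label{pr-curv}
There is an absolute constant $\kappa>0$ with the following property. Fix $x\in\cC_\sigma$. With high probability, uniformly in $x$, for every $P\in\cP$ and every $X\in\mathbb S^N$ of rank at most $k$ there is a matrix $\Theta$ with $0\preceq\Theta\preceq P$ and
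\begin{equation}\label{curv}
\langle X\circ R^\circ,\Theta\rangle\le-\frac\kappa N\sum_{i\ne j}|X_{ij}|P_{ii}P_{jj}+N^{4/5}\|X\|_{\max}.
\end{equation}
\end{proposition}

\subsection{Existence of an exact fit}

Let $F:=M-(\tr M/c)I$ and $\beta:=\kappa\gamma^2\kappa_0^2(1-\theta_0)^2/32$. On the set $\{x\in\cC_\sigma:W+D(x)\succ0\}$ consider the penalized misfit
\begin{equation}\label{Phi}
\Phi(x):=c^{1/4}\|F\|_{(4)}-\beta\log(1-q(x))-N^{-2}\log\det(W+D(x)).
\end{equation}

\begin{theorem}[Minimizers fit exactly]\label{th-exact}
There is $\sigma>0$, depending only on $\varepsilon$ and $\gamma$, such that with high probability $\Phi$ attains its minimum and every minimizer has $F=0$. The resulting decomposition \eqref{fit} has $\Psi\succeq\frac12(1-\theta_0)^2I$.
\end{theorem}

\begin{remark}{\rm
As long as $F\ne0$, the first term of \eqref{Phi} has negative curvature of size at least a constant times $1/(N(1-q))$ in some ill-posed direction. This outweighs the curvature of the second term, for a value of $\beta$ that does not depend on $\sigma$. On the other hand the second term diverges as $q\to1$, so for small $\sigma$ it keeps a minimizer away from the boundary $q=1-\sigma$. The Schatten $4$-norm is needed because a few singular values of $K$ can be atypically small.}
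\end{remark}

\section{Conclusion}\label{sec-concl}

For sample covariance matrices with $n\ge(1+\varepsilon)p$ and $o(\sqrt p)$ population factors, the minimum rank is $\phi(p)+o(\sqrt p)$. Reality and positivity thus cost nothing to first order. For uniformly distributed correlation matrices, nonnegativity of the unique variances removes almost all of the reduction. The proof of the first result turns the non-uniqueness that is forced above the generic bound into a method of solving the equations.

We have not shown that $r^*(S)$ equals $\lceil\phi(p)\rceil$ exactly, and we give no rate for the term $o(\sqrt p)$. The transition between the two regimes, for $\sqrt p\lesssim n-p\ll p$, also remains open.

\appendix

We use the following known facts. ``Gaussian'' means having independent standard normal entries, and the constants in this list are absolute.
\begin{itemize}
\item[(F1)] \cite{Gor,Ver} Let $Z$ be an $n\times N$ Gaussian matrix, $n\ge N$, and let $T$ be a closed set of unit vectors. Put $w(T)=\E\max_{v\in T}\zeta^\top v$, with $\zeta$ Gaussian. With probability at least $1-e^{-t^2/2}$ we have $\min_{v\in T}|Zv|\ge\sqrt n-1-w(T)-t$. With probability at least $1-2e^{-t^2/2}$ all singular values of $Z$ are within $\sqrt N+t$ of $\sqrt n$.
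\item[(F2)] \cite{Ledoux} A $1$-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The vector is at distance at least $t$ from a given set of probability at least $1/2$ with probability at most $e^{-t^2/2}$.
\item[(F3)] (The Hanson--Wright inequality and a net argument \cite{Ver}.) If $\Omega\in\mathbb S^N$, $G_1$ is $N\times d$ Gaussian and $d,t\le N$, then $\|G_1^\top\Omega G_1-(\tr\Omega)I\|\le C\|\Omega\|\sqrt{N(d+t)}$ with probability at least $1-2e^{-t}$.
\item[(F4)] \cite{War,PR} A list of $m'\ge m$ real polynomials of degree at most $d$ in $m$ variables has at most $(Cdm'/m)^m$ sign patterns in $\{-,0,+\}^{m'}$.
\item[(F5)] \cite{Sza} For $2\le j\le p/2$, the $j$-th smallest singular value of a $p\times p$ Gaussian matrix lies between $j/(C\sqrt p)$ and $Cj/\sqrt p$ with probability at least $1-Ce^{-j^2/C}$.
\end{itemize}
Below, $C$ changes from line to line and $p$ is large. In the proofs for Section \ref{sec-descent}, $C$ may depend on $\varepsilon,\gamma,\sigma$, and we write $\hat S:=Z^\top Z/n=I+\theta W$. Given $Z$, the columns of $H$ are independent $\mathcal N(0,\hat S/N)$ vectors. By (F1), with overwhelming probability $\|W\|\le4$ and $\|\hat S\|\le5$. So if $\Omega\in\mathbb S^N$ depends only on $Z$, then (F3) gives, with overwhelming probability,
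\begin{equation}\label{quad}
\|H^\top\Omega H-N^{-1}\tr(\Omega\hat S)I\|\le C\|\Omega\|N^{-1/4},\qquad\|H\|\le2,\qquad\|A\|\le CN^{-1/4}.
\end{equation}

\proofof{Theorem \ref{th-main}}
Condition on $\mathcal F$, and let $\Pi$ be the projector onto a subspace of dimension $n-r_0$ orthogonal to its columns. Then
\[
nS=\Psi_0^{1/2}\cZ^\top\Pi\cZ\Psi_0^{1/2}+\mathcal X^\top(I-\Pi)\mathcal X.
\]
The two terms are independent. The second is positive semidefinite of rank at most $r_0=o(\sqrt p)$. The matrix $\cZ^\top\Pi\cZ$ is Wishart with $n-r_0\ge(1+\varepsilon/2)p$ degrees of freedom. Hence $S$ has a density and \eqref{lower} applies. For the other bound, apply Theorem \ref{th-exact} to $\cZ^\top\Pi\cZ/(n-r_0)$, with $\varepsilon/2$ in place of $\varepsilon$ and with $1-5\gamma>\alpha^2$. Rescale the decomposition, and add the second term to its low rank part. \qed

\proofof{Theorem \ref{th-few}}
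We may take $\Psi_0=I$.

(i) Put $d=n-p+\lceil C_1\log p\rceil$, with $C_1$ a large absolute constant. We may assume $d\le p/4$, since otherwise the claim is trivial. Write $(nS)^{-1}=\sum_j\mu_ju_ju_j^\top$ with $\mu_1\ge\dots\ge\mu_p$. Apply (F5) to the first $p$ rows of $\cZ$, and use interlacing for the remaining $n-p\le d$ rows. With high probability,
\[
\mu_d\ge p/(Cd^2),\qquad\mu_j\le Cp/j^2\quad(j\ge d).
\]
The eigenvector matrix can be taken Haar distributed and independent of the eigenvalues. Each of its rows is distributed as $\zeta/|\zeta|$ with $\zeta$ Gaussian. By chi-square tail bounds, with probability at least $1-p^{-2}$,
\[
\sum_{j\le d}\zeta_j^2\ge d/2,\qquad\sum_{2^ld<j\le2^{l+1}d}\zeta_j^2\le2^{l+1}d\quad(l\ge0).
\]
Then $\sum_{j\le d}\mu_j\zeta_j^2\ge p/(Cd)$ and $\sum_{j>d}\mu_j\zeta_j^2\le Cp/d$. So with high probability $[(nS)^{-1}]_{ii}\le C\sum_{j\le d}\mu_j(u_j)_i^2$ for every $i$.

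Now let $0\preceq\Psi\preceq nS$ be diagonal. The matrix $(nS)^{-1/2}\Psi(nS)^{-1/2}$ has its eigenvalues in $[0,1]$, and $p-\rank(nS-\Psi)$ of them equal one. Therefore
\[
p-\rank(nS-\Psi)\le\tr\big(\Psi(nS)^{-1}\big)\le C\sum_{j\le d}\mu_ju_j^\top\Psi u_j\le Cd.
\]

(ii) Fix $\alpha\in(0,1)$, and let $S_{11}$ be the leading block of $S$ of order $p'=\lfloor\alpha p\rfloor$. By Theorem \ref{th-main}, with high probability $S_{11}=\Psi+L$, where $L\succeq0$ has nullity at least $\alpha\sqrt{2p'}$. By Sard's theorem, $S_{11}$ is almost surely a regular value of the addition map $\mathbb D^{p'}\times\cM_r\to\mathbb S^{p'}$, for every $r$. Hence every matrix near $S_{11}$ is of the form $\Psi'+L'$, with $\Psi'$ diagonal and $L'$ near $L$ and of the same rank. Such an $L'$ is positive semidefinite. Apply this to $S_{11}-S_{12}(S_{22}+tI)^{-1}S_{21}$ for large $t$. Then $S-\diag(\Psi',-tI)$ is positive semidefinite and has the same nullity as $L$. Let $\alpha\to1$ and use \eqref{lower}. \qed

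\proofof{Proposition \ref{pr-edge}}
Put $a=\gamma/20$. Let $T$ be the set of unit vectors having at least $\gamma N/2$ coordinates of modulus at most $a/\sqrt N$. Every unit vector outside $T$ satisfies \eqref{nogap}, since $\gamma a/2=\kappa_0$.

For Gaussian $\zeta$, with high probability fewer than $\gamma N/4$ coordinates of $\zeta/|\zeta|$ have modulus at most $2a/\sqrt N$. The squared distance from $\zeta/|\zeta|$ to $T$ is then at least $\gamma a^2/4$. Hence $w(T)\le(1-\gamma a^2/8+o(1))\sqrt N$. Put $\omega=\gamma a^2/10$ and $\delta_0=\omega(1-\theta_0)$. By (F1), with high probability $|Zv|\ge\sqrt n-(1-\omega)\sqrt N$ on $T$, which gives
\begin{equation}\label{Tbound}
v^\top Wv\ge\theta(1-\omega)^2-2(1-\omega)\ge\theta-2+2\delta_0,\qquad v\in T.
\end{equation}

Let $B_0=W+(2-\theta)I$. For every continuous compactly supported function $\chi$,
\[
N^{-1}\tr\big(\chi(B_0)\hat S\big)\longrightarrow\frac1{2\pi}\int_0^4\chi(\lambda)\sqrt{\lambda(4-\lambda)}\,d\lambda
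\]
in probability. To see this, pass to a subsequence along which $\theta$ converges, and note that $\hat S=(1-\theta)^2I+\theta B_0$. Then use the Marchenko--Pastur law \cite{MP} if the limit of $\theta$ is positive, and the semicircle law \cite{BY} if it is zero.

The integral diverges for $\lambda^{-2}$. So we can fix $\chi$, with support in $(0,4)$ and $0\le\chi(\lambda)\le\lambda^{-2}$, whose integral is at least $16\delta_0^{-2}+2$. By \eqref{quad}, with high probability $H^\top\chi(B_0)H\succeq(16\delta_0^{-2}+1)I$. Polynomial approximation shows that $B\mapsto\chi(B)$ is uniformly continuous in operator norm on $\{\|B\|\le7\}$, independently of the dimension. Thus for a small enough $\delta\le\delta_0/4$, all the matrices $D$ in question satisfy
\[
H^\top\chi(W+D)H\succeq16\delta_0^{-2}I.
\]
Choose $\lambda_1\le\delta_0/2$ to the left of the support of $\chi$. Then $R_b^2\succeq\chi(W+D)$, so $K_b^\top K_b\succeq16\delta_0^{-2}I\succeq I$.

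For $y\in\R^c$ it follows that
\[
(K_by)^\top(W+D)K_by=(K_by)^\top Hy\le2|y|\,|K_by|\le\tfrac12\delta_0|K_by|^2.
\]
The same bound on the quadratic form holds on the range of $V$. The ranges of $K_b$ and $V$ lie in orthogonal invariant subspaces of $W+D$, so the bound holds on the range of $U$. A unit vector $w$ in this range therefore has $w^\top Ww\le\theta-2+4\delta+\delta_0/2$. By \eqref{Tbound}, $w\notin T$. \qed

\proofof{Proposition \ref{pr-fixed}}
Write $q=q(x)=(1-\theta s)^2\avg g_i^2$. We write $O_\prec(b_N)$ for a quantity that, for every fixed $\nu>0$, is at most $N^\nu b_N$ in norm with overwhelming probability.

\emph{Step 1: the spectral gap.} The norm bounds in (i) follow from (F1) and \eqref{quad}. For a small constant $b>0$ define
\[
\tilde g_i^{-1}=g_i^{-1}-b,\qquad\tilde\tau=\avg\tilde g_i,\qquad
\tilde s=\frac{\tilde\tau}{1+\theta\tilde\tau},\qquad\tilde D=\tilde sI+\diag(\tilde g)^{-1}.
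\]
Then $\tilde s=s+bq+O(b^2)$. We fix $b$ so small that $\tilde D\preceq D-\frac12b\sigma I$ and $\tilde g_i\ge(1-2\delta)\tilde\tau$.

By the Cauchy--Schwarz inequality, the set $T_a$ of unit vectors with $\sum v_i^2/\tilde g_i\le a$ has $w(T_a)\le\sqrt{a\tilde\tau N}$. Apply (F1) with $t=N^{1/4}$ to the $O(N)$ relevant values of $a$ on a grid of mesh $1/N$. With overwhelming probability every unit vector $v$, with $a:=\sum v_i^2/\tilde g_i$, satisfies
\[
|Zv|/\sqrt n\ge1-\theta\big(\sqrt{a\tilde\tau}+CN^{-1/4}\big).
\]
The right side is positive, because $a\tilde\tau\le(1-2\delta)^{-1}<\theta_0^{-1}$. Squaring, we get
\[
v^\top(W+\tilde D)v\ge(1+\theta\tilde\tau)a-2\sqrt{a\tilde\tau}+\frac{\tilde\tau}{1+\theta\tilde\tau}-CN^{-1/4}\ge-CN^{-1/4},
\]
since the first three terms form a square. This proves (i) with $\eta=b\sigma/4$.

\emph{Step 2: the self-consistent equation.} For $0\le t\le10$ let $R(t)=(W+D+tI)^{-1}$ and $u(t)=N^{-1}\tr(R(t)\hat S)$. For a set $J$ of one or two indices, a superscript $(J)$ marks objects computed after deleting the columns $J$ of $Z$, with unchanged normalizations. Then $\cO\subset\cO^{(J)}$. On $\cO$, the matrix $R^{(J)}(t)$ padded with zeros differs from $R(t)$ by a matrix of bounded norm and rank at most two, so $u^{(J)}(t)=u(t)+O(1/N)$.

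For $i\in J$ let $h_i$ be column $i$ of $W$ without the entries in $J$. Given $Z^{(J)}$, these vectors are independent $\mathcal N(0,\hat S^{(J)}/N)$. The Schur complement formula and (F3) give
\begin{equation}\label{schur}
\begin{split}
(R(t)_{JJ})^{-1}&=D_{JJ}+tI+W_{JJ}-\big[h_i^\top R^{(J)}(t)h_j\big]_{i,j\in J}\\
&=D_{JJ}+(t-u(t))I+O_\prec(N^{-1/2}).
\end{split}
\end{equation}
In particular $D_i+t-u(t)\ge\eta/2$. Since $\hat S=I+\theta W$, we have the exact identity
\[
u(t)=\avg\big[R(t)_{ii}+\theta\big(1-(D_i+t)R(t)_{ii}\big)\big].
\]
Together with \eqref{schur} it yields
\begin{equation}\label{self}
u(t)=\varphi_t(u(t))+O_\prec(N^{-1/2}),\qquad\varphi_t(u):=\avg\frac{1-\theta u}{D_i+t-u}.
\end{equation}
By a grid of mesh $1/N$ and Lipschitz continuity, \eqref{self} holds for all $t\in[0,10]$ simultaneously.

\emph{Step 3: solving the equation.} By \eqref{box}, the $D_i$ exceed $1$ by a constant, and
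\[
\varphi_0(u)=\theta+\avg\frac{1-\theta D_i}{D_i-u}
\]
is convex on $[0,1]$ with bounded derivatives. Direct calculation gives
\begin{equation}\label{deriv}
\varphi_0(s)=s,\qquad1-\varphi_0'(s)=\frac{1-q}{1-\theta s}\ge\sigma,\qquad
\partial_t\varphi_t(s)\big|_{t=0}=-\frac q{1-\theta s}.
\end{equation}
So there is a constant $s_1\in(s,1)$ with $\varphi_0'\le1-\sigma/2$ on $[0,s_1]$. Then
\[
\varphi_t(s_1)\le\varphi_0(s_1)\le s_1-\sigma(s_1-s)/2,
\]
and \eqref{self} shows that $u(t)$ never equals $s_1$. Since $u$ is continuous and $u(10)\le1/2$, we have $0\le u(t)<s_1$ throughout. Now \eqref{self} gives $|u(t)-s|\le Ct+O_\prec(N^{-1/2})$. At $t=0$, this and \eqref{schur} prove (ii). With \eqref{quad} it also proves the first part of (iii).

A Taylor expansion in \eqref{self}, using \eqref{deriv}, gives
\[
u(t)=s-\frac{tq}{1-q}+O(t^2)+O_\prec(N^{-1/2}).
\]
The function $u$ is convex. Taking for $t$ a small constant, we obtain
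\[
N^{-1}\tr(R^2\hat S)=-u'(0)\ge\frac{u(0)-u(t)}t\ge\frac{0.8}{1-q}.
\]
The second part of (iii) follows from \eqref{quad} with $\Omega=R^2$.

\emph{Step 4: proof of {\rm(iv)}.} Given $Z\in\cO$, the columns of $K$ are independent and identically distributed centered normal vectors, with coordinate variances at most $C/N$. By rotation invariance we may take $Y=\diag(y)$, where $\sum y_l=0$ and $\sum y_l^2=1$. Then $(KYK^\top)_{ij}=\sum_ly_lK_{il}K_{jl}$ has mean zero. The products $K_{il}K_{jl}$ are independent, with subexponential norm at most $C/N$. By Bernstein's inequality \cite{Ver} the sum is $O_\prec(1/N)$.

\emph{Step 5: proof of \eqref{corr}.} Take $J=\{i,j\}$, and let $z=W_{ij}-h_i^\top R^{(J)}h_j$ be the off-diagonal entry in \eqref{schur} at $t=0$. Inverting the $2\times2$ matrix gives $R_{ij}=-g_ig_jz+O_\prec(1/N)$. Also $W_{ij}=O_\prec(N^{-1/2})$. Both $z$ and $W_{ij}$ are bilinear in the columns $i$ and $j$ of $Z$, and on $\cO^{(J)}$
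\[
\E[zW_{ij}\mid Z^{(J)}]=\big(1-\theta u^{(J)}(0)\big)/N.
\]
The variables $\mathbf 1_\cO R_{ij}W_{ij}$ and $\mathbf 1_{\cO^{(J)}}zW_{ij}$ have bounded second moments, so the exceptional events contribute $o(1/N)$. Hence
\[
\E[\mathbf 1_\cO R_{ij}W_{ij}]=-g_ig_j(1-\theta s)/N+o(1/N).
\]
Finally, $g_ig_j(1-\theta s)=\tau sx_ix_j\ge s^2(1-\delta)^2\ge0.8$. \qed

\proofof{Proposition \ref{pr-curv}}
By homogeneity it suffices to treat $\|X\|_{\max}\le1$, with error term $N^{4/5}$.

\emph{Step 1: a fixed pair $(X,P)$.} Let $Q_{ij}=\operatorname{sign}X_{ij}$. The off-diagonal entries of $W$ are polynomials with nonnegative coefficients in the entries of $Z$, so all their mixed moments are nonnegative. For $l=\lceil\log N\rceil$ this and (F1) give
\[
\E\tr(Q\circ W^\circ)^{2l}\le\E\tr(W^\circ)^{2l}\le N\,\E(2\|W\|)^{2l}\le N\,10^{2l}.
\]
So $\|Q\circ W^\circ\|\le C_2:=10e^5$ with probability at least $1-N^{-9}$. Let $\rho(t)=\max\{-1,\min\{t,1\}\}$, applied to symmetric matrices through their eigenvalues, and put
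\[
\Theta=\tfrac12\Big[P+\rho\big(C_2^{-1}P(Q\circ W^\circ)P\big)\Big],\qquad
f(Z)=\langle X\circ R^\circ,\Theta\rangle.
\]
Then $0\preceq\Theta\preceq P$.

On $\cO$ the map $Z\mapsto W$ is $CN^{-1/2}$-Lipschitz in Frobenius norm. The same holds for $R$ and $\Theta$, because a Lipschitz function of symmetric matrices keeps its Lipschitz constant in Frobenius norm. Since $\|R\|_F$ and $\|\Theta\|_F$ are at most $C\sqrt N$, the function $f$ is $C$-Lipschitz and bounded by $CN$ on $\cO$. Extend it to all $Z$ with the same two properties.

Changing signs of columns of $Z$ preserves its law and the event $\cO$. It conjugates $W$ and $R$ by the same sign matrix. Thus, for $i\ne j$ and $i'\ne j'$, we have $\E[\mathbf 1_\cO R_{ij}]=0$, and $\E[\mathbf 1_\cO R_{ij}W_{i'j'}]=0$ unless $\{i,j\}=\{i',j'\}$. Restricting to $\cO$ and removing $\rho$ changes $\E f$ by $o(1)$. Therefore, by \eqref{corr},
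\begin{align*}
\E f&=\frac1{2C_2}\sum_{i\ne j}|X_{ij}|\,(P_{ii}P_{jj}+P_{ij}^2)\,\E[\mathbf 1_\cO R_{ij}W_{ij}]+o(1)\\
&\le-\frac\kappa N\sum_{i\ne j}|X_{ij}|P_{ii}P_{jj}+o(1),
\end{align*}
with $\kappa=1/(4C_2)$. By (F2), $f\le\E f+\frac12N^{4/5}$ except with probability $\exp(-N^{8/5}/C)$.

\emph{Step 2: counting the pairs.} The admissible matrices $X$ have rank at most $k$ and Frobenius norm at most $N$. So they contain an $N^{-1}$-net in Frobenius norm of size $\exp(CN^{3/2}\log N)$.

The projector $P$ is not continuous in $(U,w_1,w_2)$, and we count it algebraically. Each space \eqref{space} is cut out by a linearly independent sublist of one fixed list of at most $6N$ linear forms. The coefficients of these forms have degree at most two in the $m=N(k+2)$ entries of $(U,w_1,w_2)$. Fix one of the at most $2^{6N}$ sublists, with coefficient matrix $E$. Where its forms are independent, $P=I-E^\top(EE^\top)^{-1}E$. So the entries of $P$ are ratios of polynomials of degree at most $4N$, with the positive denominator $\det(EE^\top)$. Comparing every entry with every multiple of $N^{-3}$ in $[-1,1]$ amounts to taking the signs of $O(N^5)$ such polynomials. By (F4) there are at most $\exp(CN^{3/2}\log N)$ outcomes. Hence $\cP$ contains an $N^{-3}$-net in the norm $\|\cdot\|_{\max}$ of size $\exp(CN^{3/2}\log N)$.

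Since $8/5>3/2$, with high probability $\cO$ holds and Step 1 applies to all pairs from the two nets. Given $(X,P)$, take the nearest pair $(X_0,P_0)$, with its matrix $\Theta_0$, and put $\Theta=P\Theta_0P$. Then $0\preceq\Theta\preceq P$. In passing from $(X_0,P_0,\Theta_0)$ to $(X,P,\Theta)$, the left side and the first term on the right side of \eqref{curv} change by $O(1)$. \qed

\proofof{Theorem \ref{th-exact}}
\emph{Step 1: the choice of $\sigma$.} Apply Proposition \ref{pr-fixed}, with $1-s^2$ in place of $\sigma$, to the vector $\mathbf 1$ of ones. With high probability $\mathbf 1$ is in the domain of $\Phi$, and there $c^{1/4}\|F\|_{(4)}\le\sqrt c\,\|F\|=O(1)$. Thus $\Phi(\mathbf 1)\le C_0$, where $C_0$ depends only on $\varepsilon$ and $\gamma$. Fix $\sigma\le1-s^2$ with $\beta\log(1/\sigma)\ge C_0+1$.

The first two terms of $\Phi$ are nonnegative. The third is at least $-N^{-1}\log7$, and it tends to $+\infty$ as $W+D(x)$ becomes singular. So the minimum is attained, and every minimizer $x$ has
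\[
q:=q(x)<1-\sigma.
\]

\emph{Step 2: comparison with typical data.} Take an $N^{-2}$-net of $\cC_\sigma$ in the maximum norm, and an $N^{-1}$-net of the traceless matrices in $\mathbb S^c$ of unit Frobenius norm. There are at most $\exp(CN\log N)$ pairs $(x',Y')$ of net points. For each pair, the set of data matrices for which parts (i)--(iv) of Proposition \ref{pr-fixed} and the conclusion of Proposition \ref{pr-curv} hold has probability at least $1/2$. By (F2), with high probability each of these sets contains a matrix $\cZ'$ with
\[
\|\cZ-\cZ'\|_F\le\sqrt N\log N.
\]
Assume this, together with Step 1, the conclusion of Proposition \ref{pr-edge}, and the bounds $\|\cZ\|\le3\sqrt n$, $\|W\|\le4$, $\|H\|\le2$. The rest of the proof is deterministic.

Let $x$ be a minimizer. If $F\ne0$, let $Y$ be the gradient of $c^{1/4}\|F\|_{(4)}$ as a function of $M\in\mathbb S^c$. Then $\tr Y=0$ and $\langle Y,F\rangle=c^{1/4}\|F\|_{(4)}$. H\"older's inequality gives
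\begin{equation}\label{Ybig}
\|Y\|_{(4/3)}\ge c^{1/4}.
\end{equation}
Let $x'$ and $Y'$ be net points nearest to $x$ and $Y/\|Y\|_F$; if $F=0$, take any $Y'$. Primes denote objects computed from $x'$ and the corresponding $\cZ'$. With $B=W+D(x)$ and $B'=W'+D(x')$ we have
\[
\|B-B'\|_F+\|H-H'\|_F+\|A-A'\|_F\le C\log N.
\]

Use \eqref{split} with $\lambda_0=\min\{\lambda_1,\eta/2\}$. Since $B'\succeq\eta I$, the Hoffman--Wielandt inequality shows that $V$ has $\ell\le C\log^2N$ columns. The function $h(\lambda)=\lambda^{-1}\mathbf 1_{\{\lambda\ge\lambda_0\}}$ satisfies $|h(\lambda)-h(\lambda')|\le C|\lambda-\lambda'|$ whenever $\lambda>0$ and $\lambda'\ge\eta$. Also $R_b=h(B)$ and $R'=h(B')$. Expanding in the eigenbases of $B$ and $B'$, we obtain
\begin{equation}\label{close}
\|R_b-R'\|_F\le C\log N,\qquad\|K_b-K'\|_F\le C\log N.
\end{equation}
Splitting the singular value decomposition of $K_b-K'$ gives
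\begin{equation}\label{Ksplit}
K_b=K'+E_1+E_2,\qquad\|E_1\|\le N^{-0.02},\qquad\rank E_2\le N^{0.05}.
\end{equation}

In Steps 3--6 we suppose that $F\ne0$ and derive a contradiction. Put
\[
X:=KYK^\top+N^{-2}R_v.
\]

\emph{Step 3: $X$ is large and spread out.} Since $K=K_b+R_vH$, the compression of $X$ to the orthogonal complement of the range of $V$ is $K_bYK_b^\top$. As $K_b^\top K_b\succeq I$, we get
\[
\|X\|_F\ge\|K_bYK_b^\top\|_F\ge\|Y\|_F.
\]
By \eqref{Ksplit} and Proposition \ref{pr-fixed}(iii), all but $N^{0.05}$ eigenvalues of $K_b^\top K_b$ are at least $1/(3(1-q))$. Let $Y_1$ be the compression of $Y$ to the span of the corresponding eigenvectors. Then $\|Y_1\|_F\le3(1-q)\|X\|_F$. The matrix $Y-Y_1$ has rank at most $2N^{0.05}$ and Frobenius norm at most $\|X\|_F$. For a matrix of rank $r$ we have $\|\cdot\|_{(4/3)}\le r^{1/4}\|\cdot\|_F$, so \eqref{Ybig} gives
\[
c^{1/4}\le\big[3(1-q)c^{1/4}+(2N^{0.05})^{1/4}\big]\|X\|_F.
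\]
Since $1-q\ge\sigma$ and $c\ge\sqrt N/2$, it follows that
\begin{equation}\label{Xbig}
\|X\|_F\ge\frac1{4(1-q)}.
\end{equation}
All rows and columns of $X$ lie in the range of $U$. Let $|\mathcal I|\ge\gamma N$. We apply \eqref{nogap} to the rows, then Minkowski's inequality, and then \eqref{nogap} to the columns:
\begin{equation}\label{Xspread}
\sum_{i,j\in\mathcal I}|X_{ij}|
\ge\kappa_0\sqrt N\sum_{i\in\mathcal I}\Big(\sum_jX_{ij}^2\Big)^{1/2}
\ge\kappa_0\sqrt N\Big(\sum_j\Big(\sum_{i\in\mathcal I}|X_{ij}|\Big)^2\Big)^{1/2}
\ge\kappa_0^2N\|X\|_F.
\end{equation}

\emph{Step 4: removing large entries.} Write $X=X_1+X_2+X_3$, where
\[
X_1=\|Y\|_F\,K'Y'K'^\top,\qquad X_2=X-(K'+E_1)Y(K'+E_1)^\top.
\]
By Proposition \ref{pr-fixed}(iv), \eqref{Ksplit} and $\|Y\|_F\le\|X\|_F$,
\[
\|X_1\|_{\max}\le N^{-0.9}\|X\|_F,\qquad\|X_2\|_F\le C\|X\|_F,\qquad\|X_3\|_F\le CN^{-0.02}\|X\|_F.
\]
Moreover, $\rank X_2\le2\ell+2N^{0.05}\le3N^{0.05}$. Let $J_1$ be the set of indices at which the diagonal of the projector onto the range of $X_2$ exceeds $N^{-0.9}$. Then $|J_1|\le3N^{0.95}$, and $|(X_2)_{ij}|\le N^{-0.9}\|X_2\|$ for $i,j\notin J_1$.

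Let $J_0=\{i:|x_i-1|=\delta\}$. Since $\avg(x_i-1)^2=q/s^2-1\le\gamma\delta^2$, we have $|J_0|\le\gamma N$. Put $J=J_0\cup J_1$, and let $\tilde X$ be $X_1+X_2$ with the rows and columns in $J$ set to zero. Then
\begin{equation}\label{flat}
\rank\tilde X\le c+3N^{0.05}\le k,\qquad\|\tilde X\|_{\max}\le CN^{-0.9}\|X\|_F.
\end{equation}

\emph{Step 5: the second order condition.} Let $P\in\cP$ be the projector onto \eqref{space} for the matrix $U$ of \eqref{split} (padded with zero columns), the set $J$ above, $w_1=(x_i^2)_i$ and $w_2=(x_i^3)_i$. Counting equations, we have
\[
\tr P\ge N-\tfrac12(c+\ell)(c+\ell+1)-2-|J|\ge2\gamma N.
\]
This is where the Ledermann count is used. It follows that $\mathcal I:=\{i:P_{ii}\ge\gamma\}$ has at least $\gamma N$ elements. This set is disjoint from $J$.

For $\xi$ in the range of $P$ put $\Xi=\diag(\xi)$ and $x_i(t)=x_i+t\tau x_i^2\xi_i$. For small $|t|$ the point $x(t)$ is in the domain of $\Phi$, and
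\[
D(x(t))=D-t\Xi+t^2\Xi\Gamma\Xi+O(t^3),\qquad
0\le q(x(t))-q\le\frac{2t^2|\xi|^2}{(1-\theta_0)^2N}.
\]
The ranges of $K$ and $R_v$ lie in that of $U$. So $K^\top\Xi K$, $R_v\Xi K$ and $R_v\Xi R_v$ all vanish. Expanding the inverse, we get
\[
M(t)=M+t^2K^\top\Xi(R_b-\Gamma)\Xi K+O(t^3).
\]
The coefficient of $t^2$ in $-\log\det(W+D(x(t)))$ is
\[
\tfrac12\tr(R\Xi R\Xi)-\tr(R\Xi\Gamma\Xi)\le\tr\big(R_v\Xi(R_b-\Gamma)\Xi\big)+C|\xi|^2.
\]
The coefficient of $t^2$ in $\Phi(x(t))$ is nonnegative, and therefore
\[
\xi^\top\big(X\circ(R_b-\Gamma)\big)\xi+\Big[\frac{2\beta}{(1-\theta_0)^2(1-q)N}+\frac C{N^2}\Big]|\xi|^2\ge0.
\]
If $0\preceq\Theta\preceq P$, then $\Theta$ is a sum of matrices $\xi\xi^\top$ with $\xi$ in the range of $P$, and $\tr\Theta\le N$. By the definition of $\beta$,
\begin{equation}\label{second}
\langle X\circ(R_b-\Gamma),\Theta\rangle\ge-\frac{\kappa\gamma^2\kappa_0^2}{16(1-q)}-\frac CN.
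\end{equation}

\emph{Step 6: the contradiction.} Let $\Theta$ be given by Proposition \ref{pr-curv} for the data $\cZ'$, the point $x'$ and the pair $(\tilde X,P)$. By \eqref{Xspread} and \eqref{flat},
\[
\sum_{i,j\in\mathcal I,\ i\ne j}|\tilde X_{ij}|
\ge\sum_{i,j\in\mathcal I}|X_{ij}|-N\|X_3\|_F-N\|\tilde X\|_{\max}
\ge(\kappa_0^2-o(1))N\|X\|_F.
\]
So \eqref{curv} and \eqref{flat} give
\[
\langle\tilde X\circ(R')^\circ,\Theta\rangle\le-(\kappa\gamma^2\kappa_0^2-o(1))\|X\|_F.
\]
Put $E_3=R_b-\Gamma-(R')^\circ$. By \eqref{close} and Proposition \ref{pr-fixed}(ii), $\|E_3\|_F\le CN^{0.01}$. The matrix $\Theta$ vanishes in the rows and columns $J$, and it satisfies $\|\Theta\|_{\max}\le1$ and $\|\Theta\|_F\le\sqrt N$. Hence
\begin{align*}
&\big|\langle X\circ(R_b-\Gamma),\Theta\rangle-\langle\tilde X\circ(R')^\circ,\Theta\rangle\big|\\
&\qquad\le\sqrt N\,\|\tilde X\|_{\max}\|E_3\|_F+\|X_3\|_F\big(\sqrt N\,\|(R')^\circ\|_{\max}+\|E_3\|_F\big)
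\le CN^{-0.01}\|X\|_F.
\end{align*}
With \eqref{Xbig} we conclude that
\[
\langle X\circ(R_b-\Gamma),\Theta\rangle\le-\frac{\kappa\gamma^2\kappa_0^2}{8(1-q)},
\]
which contradicts \eqref{second}. Thus $F=0$, that is, $M=\mu I$.

\emph{Step 7: positivity of the unique variances.} By Step 2, $\|M-H^\top R_vH-M'\|_F\le C\log N$, and $\|M'-sI\|\le CN^{-1/4}$. The null space of $H^\top R_vH$ has dimension at least $c-\ell\ge c/2$. Compressing to it gives
\[
|\mu-s|\le CN^{-1/4}+Cc^{-1/2}\log N=o(1).
\]
So $\mu<1$ and $1-\theta\mu\ge1-\theta_0$. Together with \eqref{box}, this shows that $\Psi\succeq\frac12(1-\theta_0)^2I$ in \eqref{fit}. \qed

\end{document}
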